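# A Short Proof of the Central Limit Theorem for Adaptive Off-Policy M-Estimators Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms produce data on which ordinary $M$-estimators need not be asymptotically normal. Leiner, Dunn and Ramdas (2025) recover normality, for misspecified models and non-converging policies, by standardizing an augmented inverse propensity weighted score in every round. We give a short, self-contained proof of their theorem. One elementary inequality, applied once to the score and once to its derivative, replaces their uniform law of large numbers, invertibility lemma and Taylor remainder analysis. A telescoping sum replaces the martingale central limit theorem. Several hypotheses turn out to be unnecessary. We also show that two conditions used in the original proof, but missing from the original statement, cannot be omitted.

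## 1 Introduction

In an adaptive experiment, earlier outcomes determine how later treatments are assigned. The conditional variance of an estimating equation is then random and may never settle, which can destroy asymptotic normality. A standard remedy rescales each observation using past information (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021).

Zhang et al. (2021) develop adaptive weighting for correctly specified $M$-estimators, and Syrgkanis and Zhan (2023) do so for moment equations that are linear in the parameter. Guo and Xu (2025) allow misspecification when the policy converges. Theorem 1 of Leiner, Dunn and Ramdas (2025), hereafter LDR, requires neither a correct model nor a convergent policy. Its proof follows Zhang et al. (2021), and rests on four lemmas and two imported martingale limit theorems.

Other available results do not directly give a shortcut. The general theory of Jacod and Sørensen (2017) assumes that the Jacobian of the estimating equation converges, which can fail here. Leiner et al. (2026) treat one-step estimators built from predictable pilot estimates with prescribed rates. LDR's theorem concerns every approximate root of a nonlinear equation, whose consistency must itself be proved.

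### 1.1 Our Contributions

We prove LDR's theorem from two lemmas, each with a proof of a few lines.

| Task | LDR | This paper |
|---|---|---|
| Martingale averages | Weak law of Hall and Heyde (1980) | Orthogonality of increments |
| Consistency | Uniform martingale law, with separate bracketing and covering arguments | Lemma 1 for the score |
| Invertibility of the Jacobian | A three-part lemma | Lemma 1 for the derivative |
| Taylor remainder | Second-order expansion and two further laws of large numbers | No separate step |
| Normality of the score | Cramér–Wold, the theorem of Dvoretzky (1972), and a Lindeberg check | Lemma 2, proved directly |

The ingredients are classical. Proving consistency and then linearizing goes back to Cramér (1946). Comparing a small set of parameters with one of its points is the device of Wald (1949) and Huber (1967), and it underlies the bracketing law of large numbers (van der Vaart, 1998, Theorem 19.4). Lemma 2 uses the conditioning method of Lévy (1935); see also Billingsley (1961). The decomposition (2) of the score is LDR's. Our contribution is to arrange these so that one local bound does all the approximation work, together with the counterexamples of Proposition 1.

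### 1.2 Paper Outline

Section 2 defines the target and the score. Section 3 states the assumptions and results, and Section 4 discusses limitations. The proofs are in the Appendix. Sections B.1 and B.2 contain the entire proof of the theorem.

### 1.3 Notation

Dots denote derivatives in $\theta$. For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\mathbb E_{t-1}$ for expectation given the history $\mathcal H_{t-1}$. Sums over $t$ run from $1$ to $T$.

## 2 Problem Setup

In round $t$, the analyst sees features $X_t$ and draws an action $A_t\in\{1,\dots,K\}$ from an $\mathcal H_{t-1}$-measurable policy $\pi_t(\cdot\mid X_t)$. The outcome is $Y_t=Y_t(A_t)$, and $Z_t=(X_t,A_t,Y_t)$ is added to the history.

**Assumption 1.** The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d., and given $\mathcal H_{t-1}$,
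$$Z_t\sim p(y\mid x,a)\,\pi_t(a\mid x)\,p(x).\tag{1}$$

Fix an evaluation policy $\pi_e$. Let $P_e$ be the law (1) with $\pi_e$ in place of $\pi_t$, and write $P_eh=\int h\,dP_e$. The target $\theta^\star$ maximizes $P_em_\theta$ over $\Theta\subset\mathbb R^d$, for a given criterion $m_\theta$.

**The augmented score.** Let $f_t$ be an $\mathcal H_{t-1}$-measurable predictor of the outcome, and put $\hat Z_{t,a}=(X_t,a,f_t(X_t,a))$. For a function $h$, define
$$R_th=w_t\,h(Z_t)+\sum_{a=1}^K\lambda_{t,a}\,h(\hat Z_{t,a}),\tag{2}$$
where
$$w_t=\frac{\pi_e(A_t\mid X_t)}{\pi_t(A_t\mid X_t)},\qquad \lambda_{t,a}=\pi_e(a\mid X_t)\Big(1-\frac{\mathbf 1\{A_t=a\}}{\pi_t(a\mid X_t)}\Big).$$
LDR's score is $s_{t,\theta}=R_t\dot m_\theta$, and its derivative is $\dot s_{t,\theta}=R_t\ddot m_\theta$.

## 3 Main Results

Let $V_t=\mathbb E_{t-1}[s_{t,\theta^\star}s_{t,\theta^\star}^\top]$. Let $\hat V_t$ be a symmetric, $\mathcal H_{t-1}$-measurable estimate of $V_t$, which may also depend on $T$. As in LDR, we suppose throughout that for constants $0<\delta_{\min}\le\delta_{\max}<\infty$,
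$$\text{all eigenvalues of $V_t$ and $\hat V_t$ lie in }[\delta_{\min},\delta_{\max}].\tag{3}$$
Write
$$W_t=\hat V_t^{-1/2},\qquad \bar W_T=\frac1T\sum_tW_t,\qquad S_T(\theta)=\frac1T\sum_tW_ts_{t,\theta}.$$

The assumptions below keep LDR's numbering, but retain only the parts we use.

**Assumption 2.** The map $\theta\mapsto m_\theta(z)$ is three times differentiable on $\Theta$ for every possible value $z$ of $Z_t$ or $\hat Z_{t,a}$.

**Assumption 3.** The set $\Theta$ is bounded and convex, and:

1. $P_e\dot m_{\theta^\star}=0$.
2. $\Lambda=P_e\ddot m_{\theta^\star}$ is invertible.
3. $\inf\{\|P_e\dot m_\theta\|:\theta\in\Theta,\ \|\theta-\theta^\star\|\ge r\}>0$ for every $r>0$.
4. $P_e\|\dot m_\theta\|^3$ and $P_e\|\ddot m_\theta\|^3$ are finite for each $\theta$.

LDR also require fourth moments, a negative definite $\Lambda$, and a well-separated maximum of $P_em_\theta$.

**Assumption 4** (Bounded importance ratios). For a constant $C_1$, we have $1/\pi_t(a\mid X_t)\le C_1$ for all $t$ and $a$.

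**Assumption 5** (Finite bracketing numbers). For each $\epsilon>0$, there are finitely many pairs of functions $(l,l')$ with $P_e(l'-l)^2\le\epsilon^2$, such that every $c^\top\dot m_\theta$ with $\theta\in\Theta$ and $\|c\|\le1$ satisfies $l\le c^\top\dot m_\theta\le l'$ for one of the pairs.

**Assumption 6** (Envelope for the predictions). There are random variables $u_{t,a}$ with $\sup_{t,a}\mathbb Eu_{t,a}^3<\infty$ that bound $\|\dot m_\theta(\hat Z_{t,a})\|$, $\|\ddot m_\theta(\hat Z_{t,a})\|$ and $\|\dddot m_\theta(\hat Z_{t,a})\|$ for all $\theta\in\Theta$.

In LDR, $u_{t,a}=u_{\mathcal F}(\hat Z_{t,a})$ and its fourth moment is bounded. Their bracketing, envelope and mean-square Lipschitz conditions on $m_\theta$ itself are not needed.

Our key lemma concerns sets of parameters on which a function varies little. Let $g$ be $\dot m$ or $\ddot m$. Call a nonrandom set $B\subset\Theta$ an **$\epsilon$-cell for $g$** if there is a function $b$ with $P_eb^2\le\epsilon^2$ such that
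$$\|\theta-\theta'\|\le\epsilon\quad\text{and}\quad\|g_\theta-g_{\theta'}\|\le b\qquad\text{for all }\theta,\theta'\in B.$$

**Lemma 1.** *Under Assumptions 1–4 and 6, there are random variables $L_T\ge0$ with $\sup_T\mathbb EL_T<\infty$ such that the following holds. For every $\epsilon>0$, every $\epsilon$-cell $B$ for $g\in\{\dot m,\ddot m\}$, and every $\theta_0\in B$,*
$$\sup_{\theta\in B}\Big\|\frac1T\sum_tW_tR_tg_\theta-\bar W_T\,P_eg_{\theta_0}\Big\|\le\epsilon L_T+o_p(1).$$

The matrix $\bar W_T$ need not converge. We use only that it is an average of symmetric matrices whose eigenvalues are at least $\alpha=\delta_{\max}^{-1/2}$, so that
$$\|\bar W_Tv\|\ge\alpha\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{4}$$

**Assumption 7.** There are $\delta>0$ and a function $u_m$ with $P_eu_m^2<\infty$ such that $\|\dddot m_\theta\|\le u_m$ for all $\theta\in\Theta$ with $\|\theta-\theta^\star\|<\delta$.

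**Theorem 1.** *Suppose that Assumptions 1–7 and (3) hold, and that*
$$\frac1T\sum_t\big\|\hat V_t^{-1/2}-V_t^{-1/2}\big\|_{\rm op}\overset p\to0.\tag{5}$$
*Then every estimator $\hat\theta_T\in\Theta$ with $S_T(\hat\theta_T)=o_p(T^{-1/2})$ satisfies*
$$\frac1{\sqrt T}\sum_t\hat V_t^{-1/2}\,\dot s_{t,\hat\theta_T}\,(\hat\theta_T-\theta^\star)\overset d\to N(0,I_d).$$

LDR assume that the individual terms in (5) tend to zero in probability. These terms are bounded, so they then tend to zero in mean, and (5) follows.

**Remark 1.** Convexity enters only through the mean value inequality. Any bounded $\Theta$ is therefore allowed if Assumptions 2, 6 and 7 hold on its convex hull.

### An illustration: two conditions that cannot be omitted

In the version of LDR that we follow, the theorem lists only Assumptions 1–6, and $\Theta$ is only said to be bounded. However, Assumption 7 is stated immediately before the theorem and is invoked in its proof. That proof also treats segments between parameters as lying in $\Theta$, and a later revision adds convexity explicitly. Theorem 1 includes both conditions because the statement is false without either one.

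**Proposition 1.** *The conclusion of Theorem 1 can fail if (a) Assumption 7 is deleted, or (b) convexity of $\Theta$ is deleted. This is so even when all remaining hypotheses hold in LDR's stronger original form.*

## 4 Conclusion

LDR's central limit theorem follows from one local approximation bound and one telescoping sum. Two restrictions of the original theorem remain.

**Predictable weights.** Both lemmas use that $\hat V_t$ is determined before round $t$. Weights computed from the full sample are outside the theorem, and we do not address how to construct $\hat V_t$.

**Vanishing exploration.** Our moment bounds use Assumption 4. Leiner et al. (2026) allow growing importance ratios for one-step estimators. Extending the present argument in that direction would also require relaxing (3).

## Appendix A. Preliminaries

We use three textbook facts.

**Fact 1** (Orthogonality). If $D_1,\dots,D_T$ are scalar, vector or matrix martingale differences with $\mathbb E\|D_t\|^2\le C$, then $\mathbb E\|T^{-1}\sum_tD_t\|^2\le C/T$.

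**Fact 2** (Mean value inequality). If $F$ is differentiable with $\|\dot F\|\le M$ on the segment $[\theta,\theta']$, then $\|F(\theta)-F(\theta')\|\le M\|\theta-\theta'\|$.

**Fact 3** (Continuity theorem). If $\mathbb Ee^{iv^\top N_T}\to e^{-\|v\|^2/2}$ for all $v\in\mathbb R^d$, then $N_T\overset d\to N(0,I_d)$.

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 1

We use Lemma 1 and Lemma 2 below, which gives $\sqrt T\,S_T(\theta^\star)\overset d\to N(0,I_d)$. Note that if $\rho_T\ge0$ satisfies $\rho_T\le\epsilon L_T+o_p(1)$ for every $\epsilon>0$, then $\rho_T\overset p\to0$ by Markov's inequality.

**Consistency.** Fix $r>0$ and let $\Theta_r=\{\theta\in\Theta:\|\theta-\theta^\star\|\ge r\}$. By Assumption 3, there is $\eta>0$ with $\|P_e\dot m_\theta\|\ge\eta$ on $\Theta_r$.

Given $\epsilon>0$, apply Assumption 5 with $\epsilon/d$. Label each $\theta\in\Theta_r$ by one bracket $(l_j,l_j')$ for each coordinate $j$ of $\dot m_\theta$, and by the cube containing $\theta$ in a grid of cubes of diameter $\epsilon$. There are finitely many labels. The points sharing a label form an $\epsilon$-cell for $\dot m$, with $b=\sum_j(l_j'-l_j)$.

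Fix one point in each cell. If $\hat\theta_T\in\Theta_r$ and $\theta_0$ is the chosen point of its cell, then (4) and Lemma 1 give
$$\alpha\eta\le\|\bar W_TP_e\dot m_{\theta_0}\|\le\|S_T(\hat\theta_T)\|+\epsilon L_T+o_p(1),$$
where the last term is the largest of finitely many remainders. Thus $\alpha\eta\,\mathbf 1\{\hat\theta_T\in\Theta_r\}\le\epsilon L_T+o_p(1)$ for every $\epsilon$. Hence $\Delta_T=\hat\theta_T-\theta^\star\overset p\to0$.

**Linearization.** Let $J_T=\bar W_T\Lambda$. By (4), $\|J_Tv\|\ge\kappa\|v\|$ for all $v$, where $\kappa=\alpha/\|\Lambda^{-1}\|_{\rm op}>0$.

Given $\epsilon>0$, Assumption 7 and Fact 2 show that for small $r$, the set $\{\theta\in\Theta:\|\theta-\theta^\star\|<r\}$ is an $\epsilon$-cell for $\ddot m$, with $b=2ru_m$. It contains the segment $[\theta^\star,\hat\theta_T]$ with probability tending to one. Lemma 1 with $\theta_0=\theta^\star$ therefore gives
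$$\rho_T:=\sup_{\theta\in[\theta^\star,\hat\theta_T]}\|\dot S_T(\theta)-J_T\|\overset p\to0.$$
Applying Fact 2 to $S_T(\theta)-J_T\theta$,
$$\|S_T(\hat\theta_T)-S_T(\theta^\star)-J_T\Delta_T\|\le\rho_T\|\Delta_T\|.\tag{6}$$
Consequently $(\kappa-\rho_T)\|\Delta_T\|\le\|S_T(\hat\theta_T)\|+\|S_T(\theta^\star)\|$, and so $\Delta_T=O_p(T^{-1/2})$ by Lemma 2. Replacing $J_T$ by $\dot S_T(\hat\theta_T)$ in (6) costs at most another $\rho_T\|\Delta_T\|=o_p(T^{-1/2})$. Hence
$$\sqrt T\,\dot S_T(\hat\theta_T)\Delta_T=-\sqrt T\,S_T(\theta^\star)+o_p(1)\overset d\to N(0,I_d).\qquad\blacksquare$$

### B.2 Proofs of the Lemmas

By (1), $\mathbb E_{t-1}[w_th(Z_t)]=P_eh$ for integrable $h$, and $\mathbb E[\lambda_{t,a}\mid\mathcal H_{t-1},X_t]=0$. By Assumption 4, $0\le w_t\le C_1$ and $|\lambda_{t,a}|\le C_1$. In particular, for $k\ge1$,
$$\mathbb E\|w_th(Z_t)\|^k\le C_1^{k-1}P_e\|h\|^k.\tag{7}$$
Put $U_t=C_1\sum_au_{t,a}$. For $g\in\{\dot m,\ddot m\}$ we have $\|R_tg_\theta\|\le w_t\|g_\theta(Z_t)\|+U_t$. Since $\hat Z_{t,a}$ is determined by $\mathcal H_{t-1}$ and $X_t$, it follows that for each fixed $\theta$,
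$$\mathbb E_{t-1}R_tg_\theta=P_eg_\theta,\qquad\sup_t\mathbb E\|R_tg_\theta\|^3<\infty.\tag{8}$$

**Proof of Lemma 1.** In (2), bound the change in the observed term using $b$, and the change in the predicted terms using Assumption 6 and Fact 2. Simultaneously for all $\theta\in B$, this gives
$$\|R_tg_\theta-R_tg_{\theta_0}\|\le w_tb(Z_t)+\epsilon U_t.$$
Since $\|W_t\|_{\rm op}\le\beta:=\delta_{\min}^{-1/2}$ and $P_eb\le\epsilon$, the supremum in the lemma is at most
$$\Big\|\frac1T\sum_tW_t\big(R_tg_{\theta_0}-P_eg_{\theta_0}\big)\Big\|+\frac\beta T\sum_t\big(w_tb(Z_t)-P_eb\big)+\epsilon\cdot\frac\beta T\sum_t(1+U_t).$$
By (7), (8) and the predictability of $W_t$, the first two sums consist of martingale differences with bounded second moments. Those two terms are $o_p(1)$ by Fact 1. Take $L_T=\beta T^{-1}\sum_t(1+U_t)$. $\blacksquare$

**Lemma 2.** *Under the conditions of Theorem 1, $\sqrt T\,S_T(\theta^\star)\overset d\to N(0,I_d)$.*

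**Proof.** Let $\xi_t=W_ts_{t,\theta^\star}$. By (8) and $P_e\dot m_{\theta^\star}=0$, we have $\mathbb E_{t-1}\xi_t=0$, and $\mathbb E\|\xi_t\|^3$ is bounded. The conditional covariance $\Sigma_t=W_tV_tW_t$ satisfies
$$\Sigma_t-I_d=(W_t-V_t^{-1/2})V_tW_t+V_t^{1/2}(W_t-V_t^{-1/2}).$$
So (3), (5) and bounded convergence give $T^{-1}\sum_t\mathbb E\|\Sigma_t-I_d\|_{\rm op}\to0$.

Fix $v\in\mathbb R^d$ and $T\ge\|v\|^2$. Put $q=1-\|v\|^2/(2T)\in[0,1]$ and $\phi_t=\mathbb E\exp\{iv^\top(\xi_1+\dots+\xi_t)/\sqrt T\}$, with $\phi_0=1$. Conditioning on $\mathcal H_{t-1}$ and using $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$, we get
$$|\phi_t-q\phi_{t-1}|\le\frac{\|v\|^2}{2T}\,\mathbb E\|\Sigma_t-I_d\|_{\rm op}+\frac{\|v\|^3}{6T^{3/2}}\,\mathbb E\|\xi_t\|^3.$$
The sum of these bounds tends to zero, so $\phi_T-q^T=\sum_tq^{T-t}(\phi_t-q\phi_{t-1})\to0$. Since $q^T\to e^{-\|v\|^2/2}$, Fact 3 applies. $\blacksquare$

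### B.3 Proof of Proposition 1

This section is not used in the proof of Theorem 1.

In both examples $d=1$, $X_t$ is uniform on $[-1,1]$, and $Y_t(a)=Y_t$ is an independent uniform sign. We take $f_t\equiv0$, $\hat V_t=1$, and $\pi_t=\pi_e$ uniform. The criterion is $y\theta-\theta^2/2$ plus a perturbation, chosen so that
$$P_em_\theta=-\theta^2/2,\qquad P_e\dot m_\theta=-\theta,\qquad P_e\ddot m_\theta=-1,\qquad s_{t,0}=Y_t.$$
Thus $\theta^\star=0$ and $V_t=1$, and the curvature and separation conditions hold.

**(a) Without Assumption 7.** Let $K=1$ and $\Theta=[-1,1]$, so that $s_{t,\theta}=\dot m_\theta(Z_t)$. Choose a smooth $\psi$ supported in $[-\frac12,\frac12]$ with $\psi'(0)=0$ and $\psi''(0)=1$. The perturbation is
$$y\,x^{21}\,\psi\big((\theta-x)/x^{12}\big),$$
taken to be zero at $x=0$. It is smooth in $\theta$. It vanishes with all its derivatives unless $|\theta-x|\le x^{12}/2$, which forces
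$$\tfrac23|\theta|\le|x|\le2|\theta|\quad\text{and}\quad|\theta-x|\le2^{11}\theta^{12}.\tag{9}$$

For $\theta\ne0$, therefore, $\ddot m_\theta+1$ is $O(|\theta|^{-3})$ on an event of probability $O(\theta^{12})$ and zero elsewhere. Its fourth moment is bounded uniformly in $\theta$.

The functions $m_\theta$ and $c\,\dot m_\theta$, $|c|\le1$, are uniformly bounded and continuous in a compact parameter. Their bracketing numbers are finite: by dominated convergence, the infimum and supremum over a small neighborhood form a small bracket, and finitely many neighborhoods cover the parameter set. LDR's Assumption 6 holds because $m_\theta(x,a,0)=-\theta^2/2$.

Let $\hat\theta_T=X_\tau$ be the feature nearest to $\bar Y=T^{-1}\sum_tY_t$. By independence, $\hat\theta_T=\bar Y+O_p(1/T)$, so $N_T=\sqrt T\hat\theta_T\overset d\to N(0,1)$. With probability at least $1-1/T$, no two features are within $T^{-3}$ of each other, whereas $\hat\theta_T^{12}=O_p(T^{-6})$. By (9), with probability tending to one, only the perturbation from round $\tau$ is active at $\hat\theta_T$. On that event,
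$$S_T(\hat\theta_T)=\bar Y-\hat\theta_T=O_p(1/T),\qquad\sqrt T\,\dot S_T(\hat\theta_T)\,\hat\theta_T=-N_T+\frac{Y_\tau\sqrt T}{N_T^2}.$$
So $\hat\theta_T$ is an approximate root, but the statistic diverges in absolute value.

**(b) Without convexity.** Let $K=2$ and label the actions $\pm1$. For $k\ge1$, let $I_k=(1+4^{-k},\,1+2\cdot4^{-k})$, with midpoint $\theta_k$. Set $\Theta=(-\frac12,\frac12)\cup\bigcup_kI_k$. Let $h_1,h_2,\dots$ list, each infinitely often, all step functions $[-1,1]\to\{-2,0,2\}$ with finitely many rational breakpoints. The perturbation is zero on $(-\frac12,\frac12)$, and on $I_k$ it is
$$(1-y^2)\,a\,h_k(x)\,(\theta-\theta_k).$$

It vanishes when $y=\pm1$, so the moment and bracketing conditions and Assumption 7 hold. At $y=0$, it and its derivatives are uniformly bounded. It is also uniformly Lipschitz on $\Theta$, because the length of each $I_k$ is at most twice its distance from the rest of $\Theta$. Hence LDR's Assumption 6 holds.

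For $\theta\in I_k$, (2) gives $s_{t,\theta}=Y_t-\theta-A_th_k(X_t)$. The features are almost surely distinct, so there is a least $k\ge T$ with $h_k(X_t)=A_t(Y_t-1)$ for all $t\le T$. Take $\hat\theta_T=\theta_k$. Then $|S_T(\hat\theta_T)|=\theta_k-1\le2\cdot4^{-T}$, while the statistic equals $-\sqrt T\,\theta_k\le-\sqrt T$. $\blacksquare$
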